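\documentclass[12pt, draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{array}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}

\title{\LARGE Sharp Limits of Observer Design for One-Sided Lipschitz Systems with an Angle Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-sided Lipschitz condition leads directly to a global observer when the Lyapunov matrix is the identity. This paper determines how much further one can go when the damping part of the nonlinearity turns increments by at most an angle $\theta<\pi/2$. The standard example $-\|x\|^{2}x$ has $\theta=\pi/6$. We introduce a number $H$ that measures the amplification of errors hidden from the output. For radially damped plants with an additive input in every state equation, we prove three obstructions. If $H>\cot(\theta/2)$, no constant gain has a quadratic Lyapunov function on large balls. If $H>\ex^{\theta\cot\theta}/\sin\theta$, every smooth, input-affine, finite-order observer whose state tracks a function of the plant state is unstable for some periodic input. If $H>\ex^{(\pi/2)\cot\theta}$, no observer exists. All three constants are sharp: one single-output family attains them as its dimension grows, the last by an estimator that uses the whole noise-free record. We also give global design conditions that need no Lipschitz bound. For the planar example of Abbaszadeh and Marquez with additive inputs, the critical linear growth rate is exactly $\sqrt3$.
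\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{bserver} design for a linear system with a nonlinear perturbation goes back to Thau \cite{Thau}, and for a long time it relied on a Lipschitz bound \cite{Rajamani}. Hu \cite{Hu} and Abbaszadeh and Marquez \cite{AM} replaced this bound by the one-sided Lipschitz condition, which does not penalize strong damping. With the Lyapunov function $e^{\top}e$, the new condition gives a design at once. With $e^{\top}Pe$ it does not, because it says nothing about the $P$-weighted product of the error and the increment of the nonlinearity.

Two remedies are discussed in \cite{AM}. The first is to impose a $P$-weighted one-sided condition. Solving it jointly with the Lyapunov inequality is left open in \cite[Remark 1]{AM}. The second is to assume quadratic inner-boundedness, which leads to a design involving the condition number of $P$. The second remedy was refined into Riccati equations and linear matrix inequalities (LMIs) \cite{Zhang}, and it fits the theory of incremental quadratic constraints \cite{AC}. However, Nugroho \emph{et al.} \cite{Nugroho} showed that quadratically inner-bounded functions are Lipschitz. For the nonlinearity $-\|x\|^{2}x$ of \cite[Example 3]{AM}, designs based on this property therefore hold only on bounded regions.

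All these conditions are sufficient ones. When they fail, the cause may be the Lyapunov function, the structure of the observer, or the plant. General necessary conditions are known \cite{Praly,SP}, but they assert the existence of a Lyapunov function or a metric and do not give a numerical limit.

In this paper we separate the three causes and find the sharp limit for each. We consider one-sided Lipschitz functions with an angle bound $\theta$, a class that contains all three examples of \cite{AM} on the whole state space. The limits are ceilings on a single number $H$, the \emph{hidden amplification}, and they do not depend on the dimension:
\begin{center}
\begin{tabular}{lccc}
\hline
Design & Ceiling $M_i$ on $H$ & $M_i$ at $\theta=\pi/6$ & $\log M_i$ at $\theta=\pi/6$\\
\hline
Quadratic Lyapunov function & $\cot(\theta/2)$ & $3.73$ & $1.32$\\
Constant gain or immersion observer & $\ex^{\theta\cot\theta}/\sin\theta$ & $4.95$ & $1.60$\\
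Arbitrary observer & $\ex^{(\pi/2)\cot\theta}$ & $15.19$ & $2.72$\\
\hline
\end{tabular}
\end{center}
Immersion observers are defined in Section III and may have any finite order. To prove sharpness we construct single-output plants on which $P=I$ tolerates only negative one-sided Lipschitz constants. As the dimension grows, the largest constants tolerated by the three designs tend to $\log M_1$, $\log M_2$ and $\log M_3$. On these plants the observer of \cite{AM} thus works strictly beyond every quadratic certificate, and it is asymptotically optimal among immersion observers. An estimator that stores the past does better still, by a factor that is unbounded as $\theta\to0$. We also reduce the open problem of \cite[Remark 1]{AM} to an LMI in the case of radial damping on $\R^n$.

The negative results concern radial damping with an additive input in every state equation. They make no claim about the unforced plant. The positive results hold for the whole class. As in \cite{AM}, measurements are free of noise.

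Several of our tools are known. Maps with an angle bound are the $\delta$-monotone maps of \cite{Kovalev}, and an input--output version of the angle appears in \cite{Chen}. The condition number bound for power nonlinearities also occurs in the theory of $L^p$-dissipativity \cite{CM}. The use of non-Euclidean norms in absolute stability is classical \cite{MP}, and the gap between the peak of a linear system and its best quadratic bound is studied in \cite{Peaks}. To our knowledge, the three ceilings and their sharpness are new.

Section II introduces the class of systems. Section III describes the observers and defines $H$. Section IV contains the obstructions, the design conditions and the sharpness theorem. Section V treats the planar example.

\section{Mathematical Preliminaries and Problem Statement}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and also $\|\cdot\|$ for the induced matrix norm. The condition number of a matrix $P>0$ is $\kappa(P)$. Consider the system
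\begin{align}
\dot x=Ax+\Phi(x,u),\qquad y=Cx,\qquad x\in\R^n,\label{plant}
\end{align}
where $\Phi$ is continuous and the input $u$ is piecewise continuous. Throughout,
\begin{align*}
0<\theta<\pi/2,\qquad k=\cot\theta,\qquad A_\rho=A+\rho I.
\end{align*}
For $e\neq0$ let
\begin{align*}
K(e)=\{w:\ \langle w,e\rangle\geq\cos\theta\,\|w\|\|e\|\}
\end{align*}
be the convex cone of half-angle $\theta$ around $e$, and let $K(0)=\{0\}$.

\textbf{Definition 1.} The function $\Phi$ belongs to the class $\mathcal F(\rho,\theta)$ if
\begin{align}
\rho(x_1-x_2)-\big(\Phi(x_1,u)-\Phi(x_2,u)\big)\in K(x_1-x_2)\qquad\forall\,x_1,x_2,u.\label{class}
\end{align}

Such a function is one-sided Lipschitz with constant $\rho$. Hence solutions of \eqref{plant} exist for all $t\geq0$, are unique in forward time, and depend continuously on the initial state. At $\theta=\pi/2$, \eqref{class} would be exactly the one-sided Lipschitz condition.

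If $e\ne0$ and $w\in K(e)$, expanding the square gives
\begin{align}
\|w-se\|\leq s\sin\theta\,\|e\|,\qquad s=\frac{\|w\|}{\cos\theta\,\|e\|}.\label{disk}
\end{align}
This is the quadratic inner-boundedness inequality of \cite{AM} for $\Phi-\rho x$, with $\gamma=-2s$ and $\beta=-s^2\cos^2\theta$. Here, however, $s$ depends on the pair of points and may be unbounded.

\textbf{Example 1.} Every continuous nonincreasing scalar function belongs to $\mathcal F(0,\theta)$ for all $\theta$. This covers $-x^3$ and $-\mathrm{sgn}(x)\sqrt{|x|}$.

\textbf{Example 2.} Let $\Psi(x)=\|x\|^qx$, where $q>0$ is determined by $\sin\theta=q/(q+2)$. Thus $q=2$ corresponds to $\theta=\pi/6$. We call
\begin{align}
\dot x=A_\rho x-\Psi(x)+u,\qquad y=Cx,\qquad u\in\R^n,\label{radial}
\end{align}
the \emph{radial plant}. The next lemma shows that it belongs to the class and fills the cone.

\textbf{Lemma 1.} Let $z\neq0$. Then $D\Psi(m)z\in K(z)$ for all $m$, and $\rho x-\Psi(x)+u$ belongs to $\mathcal F(\rho,\theta)$. For $w$ in the interior of $K(z)$, the equation $D\Psi(m)z=w$ has a solution $m\neq0$ that depends smoothly on $(z,w)$, and at which the derivative of $m\mapsto D\Psi(m)z$ is invertible.

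\textbf{Proof:} We may take $\|z\|=1$. For $m=r(z+\zeta)$ with $r>0$ and $\zeta\perp z$,
\begin{align*}
D\Psi(m)z=\|m\|^q\,\frac{1+q+\|\zeta\|^2}{1+\|\zeta\|^2}\left(z+\frac{q\,\zeta}{1+q+\|\zeta\|^2}\right).
\end{align*}
The function $qt/(1+q+t^2)$ has positive derivative on $[0,\sqrt{1+q})$. At $t=\sqrt{1+q}$ it takes its maximum $q/(2\sqrt{1+q})=\tan\theta$. So $D\Psi(m)z\in K(z)$, and this extends to all $m$ because $D\Psi$ is even and continuous. Integration along a segment gives \eqref{class}, since the cone is convex. The formula also shows that $\{r>0,\ \|\zeta\|^2<1+q\}$ is mapped diffeomorphically onto the interior of $K(z)$. Smooth dependence on $(z,w)$ follows from the implicit function theorem. $\blacksquare$

Our problem is to find how large $\rho$ may be, for given $A$, $C$ and $\theta$, before each kind of observer ceases to exist.

\section{Observer Structure}

The observer of \cite{AM} is
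\begin{align}
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x).\label{obs}
\end{align}
For $\Phi\in\mathcal F(\rho,\theta)$, the error $e=x-\hat x$ satisfies
\begin{align}
\dot e=Fe-w,\qquad w\in K(e),\qquad F=A_\rho-LC.\label{err}
\end{align}
We say that \eqref{obs} \emph{converges exponentially} if $\|e(t)\|\leq c\,\ex^{-\lambda t}\|e(0)\|$ for all inputs and initial states, with fixed $c,\lambda>0$. Our second obstruction applies to a much larger family.

\textbf{Definition 2.} An \emph{immersion observer} for \eqref{radial} is a system
\begin{align*}
\dot\xi=f(\xi,y,u)=f_0(\xi,y)+f_1(\xi,y)u,\qquad \hat x=h(\xi,y),\qquad \xi\in\R^N,
\end{align*}
together with a map $\tau:\R^n\to\R^N$, where $f_0,f_1,h,\tau$ are $C^1$. It is required that $h(\tau(x),Cx)=x$, and that $\xi=\tau(x(t))$ solves the observer equation for every input and every solution $x(t)$ of the plant.

The order $N$ is arbitrary. The definition covers \eqref{obs}, smooth gains $L(\hat x,y)$, linear dynamic gains and the usual reduced-order observers. It excludes the extended Kalman filter, whose covariance depends on the past of the trajectory. Finally, an \emph{arbitrary observer} is any map from the past input and output to an estimate.

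\subsection{Motivating problem}

The Kantorovich inequality \cite{HJ} states that for $P>0$,
\begin{align*}
\min_{e\neq0}\frac{\langle e,Pe\rangle}{\|e\|\|Pe\|}=\frac{2\sqrt{\kappa(P)}}{1+\kappa(P)}.
\end{align*}
The form $\langle Pe,w\rangle$ is nonnegative on $K(e)$ exactly when the angle between $e$ and $Pe$ is at most $\pi/2-\theta$. Therefore
\begin{align}
\langle Pe,w\rangle\geq0\quad\forall\,e,\ \forall\,w\in K(e)\qquad\Longleftrightarrow\qquad\sqrt{\kappa(P)}\leq\cot(\theta/2).\label{kant}
\end{align}
So an angle bound controls the weighted form, and leaves room for some transient growth in the linear part. We ask how much more room a better Lyapunov function, or a better observer, can provide.

\subsection{The obstacle: hidden errors}

Output injection has no effect on an error that stays in $\ker C$. Write such an error as $z=rv$ with $r>0$ and $\|v\|=1$, and put $w=A_\rho z-\dot z$. The component of $w/r$ along $v$ is $v^{\top}A_\rho v-\dot r/r$, and the orthogonal component is $(I-vv^{\top})Av-\dot v$. Hence
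\begin{align}
w\in K(z)\quad\Longleftrightarrow\quad\frac{\dot r}{r}\leq\ell(v,\dot v)\triangleq v^{\top}A_\rho v-k\,\big\|\dot v-(I-vv^{\top})Av\big\|,\label{ell}
\end{align}
and strict inequality corresponds to the interior of the cone.

\textbf{Definition 3.} Assume $\ker C\neq\{0\}$. A \emph{path} is an absolutely continuous map $v$ from an interval $[0,T]$ to the unit sphere of $\ker C$. The \emph{hidden amplification} is
\begin{align*}
H=H(\rho)=\sup_{T,\,v}\ \ex^{J(v)},\qquad J(v)=\int_0^T\ell(v,\dot v)\,dt.
\end{align*}

It depends only on $A$, $C$, $\rho$ and $\theta$. We record three facts. First, $J(-v)=J(v)$. Second, $J$ is continuous under $W^{1,1}$ convergence, so by mollifying and normalizing we may restrict the supremum to smooth paths. Third, consider a great-circle arc of angle $\psi$, traversed at constant speed in time $\varepsilon$. We call it a \emph{fast turn}. It satisfies
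\begin{align}
\ell=-k\psi/\varepsilon+O(1),\qquad J=-k\psi+O(\varepsilon).\label{turn}
\end{align}

\textbf{Lemma 2.} Let $v$ be a smooth path and let $a(t)<\ell(v,\dot v)$ be smooth. Put $z(t)=\exp(\int_0^ta)\,v(t)$. Then there is a smooth curve $m(t)\neq0$ with
\begin{align}
\dot z=\big(A_\rho-D\Psi(m)\big)z,\qquad Cz=0.\label{var}
\end{align}
For every $g<J(v)$ one can choose $a$ so that $z(T)=\ex^gv(T)$. If $v$ is smooth and $T$-periodic with $J(v)>0$, then $z$ and $m$ can be chosen smooth and $T$-periodic.

\textbf{Proof:} By \eqref{ell}, $w=A_\rho z-\dot z$ lies in the interior of $K(z)$, so Lemma 1 gives $m$. The function $\ell(v,\dot v)$ is continuous. To obtain $a$, approximate $\ell-(J(v)-g)/T$ uniformly by a smooth function with the same integral. In the periodic case take $g=0$ and a periodic approximation. $\blacksquare$

\section{Main Results}

Define
\begin{align*}
M_1=\cot\frac\theta2=k+\sqrt{1+k^2},\qquad M_2=\frac{\ex^{k\theta}}{\sin\theta},\qquad M_3=\ex^{k\pi/2}.
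\end{align*}
We have $M_1<M_2$ because $1+\cos\theta<1+k\theta<\ex^{k\theta}$. We have $M_2<M_3$ because
\begin{align}
\log M_2=\int_0^{\pi/2}\min(\cot\varphi,\,k)\,d\varphi.\label{M2}
\end{align}
By \eqref{turn}, fast turns move the error along logarithmic spirals. The three constants come, in order, from an ellipse that these spirals cannot leave, from the convex hull of the spirals, and from the spirals themselves.

\textbf{Theorem 1.} Consider the radial plant \eqref{radial} with $\ker C\ne\{0\}$.
\begin{itemize}
\item[(a)] If $H>M_1$, there is a ball $\mathcal B$ such that no $L$ and $P>0$ make the derivative of $e^{\top}Pe$ along \eqref{obs} nonpositive for all $x,\hat x\in\mathcal B$.
\item[(b)] If $H>M_2$, then for every immersion observer there are a periodic input and a periodic solution $x(t)$ such that the observer solution $\tau(x(t))$ has a Floquet multiplier outside the unit circle. In particular, it is unstable.
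\item[(c)] If $H>M_3$, there is a smooth periodic input for which two distinct periodic solutions have the same output. No observer of any kind converges for both.
\end{itemize}

\textbf{Proof:} Suppose $H>M_i$. Choose a smooth path $v$ and a number $g$ with $\log M_i<g<J(v)$. Put $b=v(0)$ and $d=\pm v(T)$, with the sign chosen so that the angle $\psi$ between $b$ and $d$ is at most $\pi/2$. If $\psi>0$, write
\begin{align*}
b=\cos\psi\,d+\sin\psi\,c,\qquad c\in\ker C,\quad c\perp d,\quad\|c\|=1.
\end{align*}
Lemma 2 gives a solution of \eqref{var} from $b$ to $\pm\ex^gd$.

\emph{Part (a).} Choose $k'>k$ with $k'+\sqrt{1+k'^2}<\ex^g$. If $\psi>0$, apply Lemma 2 also to the two paths
\begin{align*}
\cos(t/\varepsilon)\,d\pm\sin(t/\varepsilon)\,c,\qquad0\leq t\leq2\pi\varepsilon,
\end{align*}
with $a=-k'/\varepsilon$. This is allowed for a small fixed $\varepsilon$, by \eqref{turn}. Let $\mathcal B$ contain all the resulting curves $m$ in its interior.

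Suppose that $L$ and $P$ exist, and let $V(z)=z^{\top}Pz$. Letting $\hat x\to x$ gives $z^{\top}P(F-D\Psi(m))z\leq0$ on these curves. Since $Fz=A_\rho z$ on $\ker C$, $V$ is nonincreasing along the corresponding solutions of \eqref{var}. The first solution gives $\ex^{2g}V(d)\leq V(b)$, which is impossible if $\psi=0$. If $\psi>0$, the other two give
\begin{align*}
\left|\frac12\frac{d}{d\varphi}\log V(\cos\varphi\,d+\sin\varphi\,c)\right|\leq k'\qquad\forall\,\varphi.
\end{align*}
Let $\kappa$ be the condition number of $V$ on the plane spanned by $d$ and $c$. The maximum of the left side is $(\kappa-1)/(2\sqrt\kappa)$. Hence $\sqrt\kappa\leq k'+\sqrt{1+k'^2}<\ex^g$. This contradicts $\ex^{2g}V(d)\leq V(b)\leq\kappa V(d)$.

\emph{Part (b).} Call a continuous, piecewise $C^1$ curve $x$ from $0$ to $0$ a \emph{loop}. Every loop solves \eqref{radial} for the input $u=\dot x-A_\rho x+\Psi(x)$. Associate with it the transition matrix, over the whole loop, of
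\begin{align*}
\dot\zeta=f_\xi(\tau(x),Cx,u)\,\zeta.
\end{align*}
Loops can be concatenated, so these matrices form a semigroup $\mathcal G$. Its closure $\overline{\mathcal G}$ is also a semigroup. It suffices to find an element of $\overline{\mathcal G}$ with spectral radius greater than one. By continuity $\mathcal G$ then contains such an element, and we repeat its loop periodically.

Let $E=D\tau(0)$. Differentiating $h(\tau(x),Cx)=x$ shows that $E$ is injective on $\ker C$. We claim that for every pair $(z,m)$ given by Lemma 2,
\begin{align}
XEz(0)=Ez(T)\quad\text{for some }X\in\overline{\mathcal G}.\label{claim}
\end{align}
Take the loop $x$ that moves linearly from $0$ to $m(0)$ in time $\varepsilon$, follows $m$, and returns linearly to $0$ in time $\varepsilon$. Let $X_\varepsilon$ be its matrix. Let $z_\varepsilon$ solve $\dot z_\varepsilon=(A_\rho-D\Psi(x))z_\varepsilon$ with initial value $z(0)$. The two short segments change $z_\varepsilon$ by $O(\varepsilon)$. So $Cz_\varepsilon=O(\varepsilon)$ throughout, and the final value is $z(T)+O(\varepsilon)$.

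The map $\tau$ sends plant solutions to observer solutions. Differentiating this property with respect to the initial state shows that $\zeta=D\tau(x)z_\varepsilon$ satisfies
\begin{align*}
\dot\zeta=f_\xi\,\zeta+f_y\,Cz_\varepsilon.
\end{align*}
As $\varepsilon\to0$, the loop stays in a fixed compact set and $\int\|u\|$ stays bounded. Since $f$ is affine in $u$, the integrals of $\|f_\xi\|$ and $\|f_y\|$ stay bounded too. By Gronwall's inequality, $X_\varepsilon$ is bounded and $X_\varepsilon Ez(0)=Ez(T)+O(\varepsilon)$. Any limit point of $X_\varepsilon$ satisfies \eqref{claim}.

In particular, $X_0Eb=\pm\ex^gEd$ for some $X_0\in\overline{\mathcal G}$. Fix $0<\eta<g-\log M_2$. If $\psi\leq\theta$, a fast turn from $d$ to $b$ gives $X_1\in\overline{\mathcal G}$ with $X_1Ed=\ex^{-k\psi-\eta}Eb$. Then $X_1X_0$ has an eigenvalue of modulus $\ex^{g-k\psi-\eta}>1$, and we are done.

If $\psi>\theta$, fast turns from $d$ to $d_\pm=\cos\theta\,d\pm\sin\theta\,c$ give $X_\pm\in\overline{\mathcal G}$ with $X_\pm Ed=\ex^{-k\theta-\eta}Ed_\pm$. The numbers $\alpha_\pm=(1\pm\tan\theta\cot\psi)/2$ are positive, have sum one, and satisfy
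\begin{align*}
\alpha_+d_+-\alpha_-d_-=\frac{\sin\theta}{\sin\psi}\,b.
\end{align*}
Hence $Eb$ is an eigenvector of $Z=\alpha_+X_+X_0-\alpha_-X_-X_0$, with an eigenvalue of modulus at least $\ex^{g-\eta}/M_2>1$. The norm of $Z^j$ is at most the largest norm of a product of $j$ factors from $\{X_+X_0,X_-X_0\}$. So this pair has joint spectral radius greater than one.

The Berger--Wang theorem \cite{BW} states that the joint spectral radius of a bounded set of matrices is the supremum, over all $j$ and all products of length $j$, of the $j$th root of the spectral radius. Some product therefore has spectral radius greater than one, and it belongs to $\overline{\mathcal G}$.

\emph{Part (c).} Follow $v$ by a fast turn of angle $\psi$ to $\pm b$. The resulting path has $J>0$, because $J(v)>k\pi/2$. If it ends at $-b$, append its negative. After mollifying and normalizing, we have a smooth periodic path with $J>0$. Lemma 2 gives periodic $z\neq0$ and $m$. With $w=A_\rho z-\dot z$, consider the equation
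\begin{align*}
\int_0^1D\Psi\big(x+\sigma\varepsilon z(t)\big)z(t)\,d\sigma=w(t)
\end{align*}
for $x$. At $\varepsilon=0$ it has the solution $m(t)$, where the derivative in $x$ is invertible by Lemma 1. Time ranges over a compact circle, so the implicit function theorem gives a smooth periodic solution $x(t)$ for small $\varepsilon>0$. It satisfies $\Psi(x+\varepsilon z)-\Psi(x)=\varepsilon w$. Therefore $x$ and $x+\varepsilon z$ both solve \eqref{radial} for $u=\dot x-A_\rho x+\Psi(x)$. Their outputs agree because $Cz=0$. $\blacksquare$

\textbf{Remark 1.} The designs of \cite{AM} and the full-order designs of \cite{Zhang} produce a quadratic Lyapunov function for \eqref{obs}. When $H>M_1$, they are therefore infeasible on every region that contains $\mathcal B$, whatever valid constants are used.

\subsection{LMI formulation and other design conditions}

\textbf{Theorem 2.} Let $\Phi\in\mathcal F(\rho,\theta)$.
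\begin{itemize}
\item[(a)] If the LMIs
\begin{align}
I\leq P\leq M_1^2I,\qquad A_\rho^{\top}P+PA_\rho-YC-C^{\top}Y^{\top}<0\label{LMI}
\end{align}
are feasible, then \eqref{obs} with $L=P^{-1}Y$ converges exponentially.
\item[(b)] If $\|\ex^{Ft}\|\leq\ex^{-\lambda t}/\sin\theta$ for some $\lambda>0$ and all $t\geq0$, then the error of \eqref{obs} satisfies $\|e(t)\|\leq\ex^{-\lambda t}\|e(0)\|/\sin\theta$.
\item[(c)] If $H(\rho+\lambda)<\infty$ for some $\lambda>0$, then for every initial guess $\hat x_0$ there is an observer, using the whole past input and output, with
\begin{align*}
\|x(t)-\hat x(t)\|\leq2H(\rho+\lambda)\,\ex^{-\lambda t}\|x(0)-\hat x_0\|.
\end{align*}
\end{itemize}

\textbf{Proof:} Part (a) follows from \eqref{err} and \eqref{kant} with $V=e^{\top}Pe$.

For (b) we use the standard renorming of semigroup theory, $V(e)=\sup_{t\geq0}\ex^{\lambda t}\|\ex^{Ft}e\|$. This is a norm with $\|e\|\leq V(e)\leq\|e\|/\sin\theta$ and $V(\ex^{F\delta}e)\leq\ex^{-\lambda\delta}V(e)$. Let $w\in K(e)$ and take $s$ as in \eqref{disk}. For small $\delta>0$,
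\begin{align*}
V(e-\delta w)\leq(1-\delta s)V(e)+\delta V(se-w)\leq(1-\delta s)V(e)+\delta s\|e\|\leq V(e).
\end{align*}
By \eqref{err}, $e(t+\delta)=\ex^{F\delta}(e-\delta w)+o(\delta)$. So the upper right derivative of $V(e(t))$ is at most $-\lambda V(e(t))$.

For (c), consider at time $t$ the initial states whose solutions reproduce $y$ on $[0,t]$ under the applied input. They form a closed set containing $x(0)$. Choose one nearest to $\hat x_0$, and let $\hat x(t)$ be the value of its solution at time $t$. Let $z$ be the difference between $x$ and this solution. Then $z\in\ker C$ on $[0,t]$ and $\|z(0)\|\leq2\|x(0)-\hat x_0\|$. If $z(t)\neq0$, then $z$ does not vanish on $[0,t]$, by forward uniqueness. Integrating \eqref{ell} gives $\|z(t)\|\leq H(\rho+\lambda)\ex^{-\lambda t}\|z(0)\|$. $\blacksquare$

Part (c) is an existence statement and not a recursive design. Part (b) has the following partial converse.

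\textbf{Corollary 1.} If $\|\ex^{FT}\|>M_2$ for some $T>0$, then the error dynamics of \eqref{obs} for the radial plant is unstable along some periodic solution.

\textbf{Proof:} Consider the radial plant with $F$ in place of $A_\rho$ and with $C=0$. For a unit vector $b$, the path $\ex^{Ft}b/\|\ex^{Ft}b\|$ has $J=\log\|\ex^{FT}b\|$. So $H>M_2$ for this plant. Apply Theorem 1(b), taking a copy of the plant as the observer. We obtain a periodic curve $x$ for which $\dot z=(F-D\Psi(x))z$ has a multiplier outside the unit circle. The same curve solves the original plant for another periodic input, and the same equation is the linearized error dynamics. $\blacksquare$

For cubic damping, then, a linear overshoot of at most $2$ relative to a decaying exponential is always safe. An overshoot above $4.96$ is never safe.

We next solve the problem of \cite[Remark 1]{AM} for radial damping on $\R^n$.

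\textbf{Corollary 2.} Let $P>0$. There is $\sigma\in\R$ such that
\begin{align*}
-\langle P\Psi(x_1)-P\Psi(x_2),x_1-x_2\rangle\leq\sigma\|x_1-x_2\|^2\quad\forall\,x_1,x_2\in\R^n,\qquad F^{\top}P+PF+2\sigma I<0,
\end{align*}
if and only if a positive multiple of $(P,PL)$ solves \eqref{LMI}.

\textbf{Proof:} If \eqref{LMI} holds, take $\sigma=0$ and use \eqref{kant}. Conversely, the two sides of the first inequality are homogeneous of degrees $q+2$ and $2$. Scaling down gives $\sigma\geq0$. Scaling up shows that the left side is nonpositive, so $\langle Pe,D\Psi(m)e\rangle\geq0$ for all $m$ and $e$. Lemma 1 and \eqref{kant} give $\kappa(P)\leq M_1^2$. $\blacksquare$

\subsection{Sharpness of the three constants}

Consider the single-output pair and the gain
\begin{align}
(A_n)_{ij}=2n\,\mathrm{sgn}(j-i),\qquad C_n=[\,1\ \cdots\ 1\,],\qquad L_n=2nC_n^{\top}.\label{family}
\end{align}
The matrix $A_n$ is skew-symmetric, so for $n\geq2$ the choice $P=I$ requires $\rho<0$. Let $S$ be the lower shift matrix. Then
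\begin{align}
F_0\triangleq A_n-L_nC_n=-2n(I+S)(I-S)^{-1},\qquad F_0+F_0^{\top}=-4nC_n^{\top}C_n.\label{F0}
\end{align}
This is the state matrix of the Laguerre approximation of a unit delay \cite{Laguerre}. A wave packet travels through it almost unobserved for one unit of time and is then absorbed.

\textbf{Theorem 3.} Fix $\theta$ and $\rho$, and let $H_n(\rho)$ be the hidden amplification of \eqref{family}. Then
\begin{align}
\liminf_{n\to\infty}H_n(\rho)\geq\ex^\rho.\label{Hn}
\end{align}
Hence, if $\rho>\log M_i$, the $i$th obstruction of Theorem 1 holds for all large $n$. Conversely, for all large $n$:
\begin{itemize}
\item[(a)] if $\rho<\log M_1$, the LMIs \eqref{LMI} are feasible;
\item[(b)] if $\rho<\log M_2$, the observer \eqref{obs} with gain $L_n$ converges exponentially for every $\Phi\in\mathcal F(\rho,\theta)$;
\item[(c)] if $\rho<\log M_3$, then $H_n(\rho+\lambda)<\infty$ for some $\lambda>0$, so Theorem 2(c) applies.
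\end{itemize}
Consequently, none of the three constants in Theorem 1 can be lowered.

\textbf{Proof:} \emph{Step 1: a hidden packet.} Fix $0<\delta<1$ and a smooth function $\chi\not\equiv0$ supported in $(0,\delta)$. For $0\leq t\leq1-\delta$ put $\chi_j=\chi(j/n-t)$ and $\chi_j'=\chi'(j/n-t)$. Note that $\chi_0=\chi_n=0$. Let $b_j=(-1)^j\chi_j$ and $z=(I-S)b$. Then $C_nz=b_n=0$, so $A_nz=F_0z=-2n(I+S)b$. In coordinates,
\begin{align*}
z_j&=(-1)^j(\chi_j+\chi_{j-1}),\\
(\dot z-A_nz)_j&=(-1)^j\big[2n(\chi_j-\chi_{j-1})-\chi_j'-\chi_{j-1}'\big]=O(n^{-2}),
\end{align*}
by the trapezoidal rule. Also $\|z\|^2/n\to4\int\chi^2$ uniformly in $t$. Thus $\|\dot z-A_nz\|=O(n^{-2})\|z\|$. Since $A_n$ is skew-symmetric, the path $v=z/\|z\|$ has $\ell=\rho-O(n^{-2})$. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{Hn}.

\emph{Step 2: absorption after time one.} Fix $T>1$ and put $\varepsilon_n=\|\ex^{F_0T}\|$. By \eqref{F0}, $\ex^{F_0T}$ is obtained by substituting $S$ into the power series of $\exp(-2nT\frac{1+\zeta}{1-\zeta})$. We have $S^n=0$ and $\|S\|\leq1$. Cauchy's estimates on $|\zeta|=R<1$ give
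\begin{align*}
\varepsilon_n\leq nR^{-n}\exp\left(-2nT\,\frac{1-R}{1+R}\right).
\end{align*}
Since $T>1$, we have $\log(1/R)<2T(1-R)/(1+R)$ for $R$ close to one. Hence $\varepsilon_n\to0$.

\emph{Step 3: the cost of avoiding absorption.} Let $e$ be absolutely continuous on $[0,T]$, with $\dot e=F_0e-w$ and $w\in K(e)$ almost everywhere. We show that
\begin{align}
\|e(T)\|\leq\frac{\ex^{k\arcsin\varepsilon_n}}{M}\,\|e(0)\|,\label{cost}
\end{align}
where $M=M_2$ in general, and $M=M_3$ if $C_ne\equiv0$.

The norm $r=\|e\|$ is nonincreasing, so we may assume that it is positive on $[0,T]$. Write $e=rv$ and $w=r(sv+p)$, where $p\perp v$ and $k\|p\|\leq s$. Put $\nu=-v^{\top}F_0v=2n(C_nv)^2\geq0$. Then
\begin{align*}
-\dot r/r=\nu+s.
\end{align*}
Let $Q(t)=\ex^{F_0^{\top}(T-t)}\ex^{F_0(T-t)}$. For $t<T$ we have $0<Q(t)<I$. Indeed, $\|\ex^{F_0t}z\|^2$ is nonincreasing, analytic and tends to zero, so it is strictly decreasing when $z\neq0$. Define $\varphi\in(0,\pi/2]$ by $\sin^2\varphi=v^{\top}Qv$. Then $\varphi$ is continuous on $[0,T]$ and locally absolutely continuous on $[0,T)$, with
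\begin{align*}
\varphi(0)\leq\arcsin\varepsilon_n,\qquad\varphi(T)=\pi/2.
\end{align*}
Since $\dot Q+F_0^{\top}Q+QF_0=0$, the derivative of $e^{\top}Qe$ is $-2e^{\top}Qw$. It follows that
\begin{align*}
\frac{d}{dt}\sin^2\varphi=2\nu\sin^2\varphi-2v^{\top}Qp.
\end{align*}
From $p\perp v$ and $Q^2\leq Q$,
\begin{align*}
|v^{\top}Qp|\leq\|p\|\sqrt{\|Qv\|^2-(v^{\top}Qv)^2}\leq\|p\|\sin\varphi\cos\varphi.
\end{align*}
Therefore $\dot\varphi\leq\nu\tan\varphi+s/k$, and so
\begin{align*}
\min(\cot\varphi,\,k)\,\dot\varphi\leq\nu+s=-\dot r/r.
\end{align*}
Integration and \eqref{M2} give \eqref{cost} with $M_2$. If $C_ne\equiv0$, then $\nu=0$ and $k\dot\varphi\leq-\dot r/r$. This gives \eqref{cost} with $M_3$.

\emph{Step 4: the three designs.} For (a), choose $\rho'>\max(\rho,0)$ and $T>1$ with $\rho'T<\log M_1$. Put $G=F_0+\rho'I$ and
\begin{align*}
P=I+2\rho'\int_0^T\ex^{G^{\top}t}\ex^{Gt}\,dt.
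\end{align*}
Since $\|\ex^{F_0t}\|\leq1$, we have $I\leq P\leq\ex^{2\rho'T}I\leq M_1^2I$. Moreover,
\begin{align*}
G^{\top}P+PG=F_0+F_0^{\top}+2\rho'\ex^{G^{\top}T}\ex^{GT}\leq2\rho'M_1^2\varepsilon_n^2I.
\end{align*}
For $F=G-(\rho'-\rho)I$ and large $n$ this gives $F^{\top}P+PF<0$.

For (b), choose $T>1$ with $\rho T<\log M_2$. If $e$ solves \eqref{err}, then Step 3 applies to $\ex^{-\rho t}e$. For large $n$, the error therefore contracts by a fixed factor less than one over every interval of length $T$. Within such an interval it grows at most by the factor $\ex^{|\rho|T}$.

For (c), choose $\lambda>0$ and $T>1$ with $(\rho+\lambda)T<\log M_3$. Given a path $v$ on $[0,T]$, define $e=rv$ by equality in \eqref{ell}, with $\rho$ replaced by zero. Since $A_n=F_0$ on $\ker C_n$, Step 3 applies with $M=M_3$. At the parameter $\rho+\lambda$ this gives
\begin{align*}
J(v)\leq(\rho+\lambda)T-\log M_3+k\arcsin\varepsilon_n<0
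\end{align*}
for large $n$. An arbitrary path splits into pieces of duration $T$ and a remainder, on which $\ell\leq\rho+\lambda$. Hence $H_n(\rho+\lambda)\leq\ex^{|\rho+\lambda|T}$.

Finally, given $M<M_i$, choose $\rho$ with $M<\ex^\rho<M_i$. For large $n$ we have $H_n(\rho)>M$, while the $i$th design succeeds. $\blacksquare$

\textbf{Remark 2.} The two overshoot constants are also sharp. In Step 1, $\|z(t)\|/\|z(0)\|\to1$ and $\|\dot z-F_0z\|/\|z\|\to0$, so $\|\ex^{F_0(1-\delta)}\|\to1$. By Theorem 3(b), $M_2$ cannot be lowered in Corollary 1. For Theorem 2(b), take $0<\alpha<\theta$ and
\begin{align*}
\Pi=\begin{bmatrix}1&\cot\alpha\\0&0\end{bmatrix},\qquad F=\Pi-(1+\lambda)I.
\end{align*}
Then $\ex^{\lambda t}\ex^{Ft}$ is a convex combination of $I$ and $\Pi$, so its norm is at most $1/\sin\alpha$. For $0<\varphi<\theta-\alpha$, the vector $v=[\cos\varphi\ \ \sin\varphi]^{\top}$ makes the angle $\alpha+\varphi<\theta$ with $(\Pi-I)v$. For small $\lambda$, the constant path $v$ thus has $\ell>0$ for the pair $(F,0)$. Hence $H=\infty$, and the proof of Corollary 1 gives instability.

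\subsection{Special cases}

\begin{itemize}
\item \textbf{Case 1: no angle bound.} Suppose only the one-sided Lipschitz constant $\rho$ is known. If $v^{\top}A_\rho v<0$ for all unit $v\in\ker C$, Finsler's lemma gives a gain that works with $P=I$. If $v^{\top}A_\rho v>0$ for some such $v$, the constant path has $\ell>0$ when $\theta$ is close to $\pi/2$. Then Theorem 1(c) applies to a radial plant with large $q$. Apart from the borderline value of $\rho$, no observer improves on $P=I$ for the full one-sided Lipschitz class.

\item \textbf{Case 2: one unmeasured state.} Let $\ker C$ be spanned by a unit vector $v$. Put $p=(I-vv^{\top})Av$ and $\ell_0=v^{\top}A_\rho v-k\|p\|$. If $\ell_0>0$, then $H=\infty$ and the radial plant has no observer. If $\ell_0<0$, then \eqref{LMI} is feasible. To see this, take $P=I$ when $p=0$. Otherwise let
\begin{align*}
P=\begin{bmatrix}1&-k\\-k&1+2k^2\end{bmatrix}
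\end{align*}
in the orthonormal pair $v,\ p/\|p\|$, and let $P$ be the identity on the orthogonal complement. Then $\kappa(P)=M_1^2$. In both cases $v^{\top}PA_\rho v=\ell_0<0$, and Finsler's lemma gives $Y$ after $P$ is rescaled. So the three designs have the same critical $\rho$ in this case.
\end{itemize}

\section{Illustrative Example}

\textbf{Example 3.} Consider
\begin{align*}
\dot x=\begin{bmatrix}\rho&-1\\1&\rho\end{bmatrix}x-\|x\|^2x+u,\qquad y=[\,0\ \ 1\,]\,x.
\end{align*}
For $\rho=1$ and $u=0$ this is the moving object of \cite[Example 3]{AM}. The gain $[-1\ \ 1]^{\top}$ proposed there leaves an eigenvalue $1$ in the error dynamics linearized at $x=0$. The inner-boundedness constants used to obtain it were corrected in \cite{Nugroho}, where an observer is designed on a bounded region.

Here $k=\sqrt3$ and $\ell_0=\rho-\sqrt3$. Following Case 2, take
\begin{align*}
P=\begin{bmatrix}1&-\sqrt3\\-\sqrt3&7\end{bmatrix},\qquad L=\begin{bmatrix}6\\2\sqrt3\end{bmatrix}.
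\end{align*}
The eigenvalues of $P$ are $4\pm2\sqrt3$, so $\sqrt{\kappa(P)}=2+\sqrt3=M_1$. Direct multiplication gives $F^{\top}P+PF=2(\rho-\sqrt3)P$. By \eqref{kant},
\begin{align*}
\|e(t)\|\leq(2+\sqrt3)\,\ex^{-(\sqrt3-\rho)t}\|e(0)\|
\end{align*}
for all inputs and all initial states. The observer is thus global for every $\rho<\sqrt3$, including the value used in \cite{AM}.

Now let $\rho>\sqrt3$ and $y_0=(\sqrt3/2)^{1/2}$. The unforced vector field takes the same value at the two points
\begin{align*}
x^{\pm}=\left[\ \frac1{2y_0}\pm\sqrt{\rho-\sqrt3}\qquad y_0\ \right]^{\top}.
\end{align*}
One constant input makes both points equilibria, and they have the same output. No observer can distinguish them.

\section{Conclusions}

For one-sided Lipschitz systems with an angle bound, observer design has three distinct limits. They belong to quadratic Lyapunov functions, to immersion observers and to arbitrary observers. Each is an explicit ceiling on the hidden amplification, forced by radial damping with additive inputs. One single-output family attains all three as its dimension grows, and on that family a constant gain reaches the second. The same geometry gives a global LMI design, an overshoot test with sharp constants, and the critical growth rate of the planar example with inputs. The first two ceilings are proved here only as necessary conditions for a general pair $(A,C)$. We have also not constructed a recursive observer that reaches the third.

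\end{document}
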